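# Permanent Panel Feedback for Mean-field Type Multi-Agent Control and Its Near Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Population sampling controls a large team through the states of $n$ agents, drawn anew at every step. We ask what happens in an infinite population when the same $n$ agents, a permanent panel, are observed forever. Feedback can then make the panel unrepresentative. With $M$ states and discount factor $\beta$, feeding the panel's empirical distribution to an optimal policy can give a per-stage regret of order $\min\{1,\sqrt{M/(n(1-\beta))}\}$, in models where fresh samples give $O(\sqrt{M/n})$.

We construct an estimator which, on $M$ states and under arbitrary feedback, tracks the population for $T$ steps with error $M/\sqrt n$, up to factors polylogarithmic in $M$ and $T$. For finite models whose one-step loss is at most proportional to the estimation error, it gives regret $O(Mn^{-1/2}\log^2(n/(1-\beta)))$. The order $M/\sqrt n$ is unavoidable in this class when $M$ is large, $n\ge M^2$ is polynomial in $M$, and the horizon is long. For Lipschitz models with a contraction condition and kernels that are Lipschitz in total variation, a modified policy recovers the fresh sample bound up to logarithmic factors that do not depend on $\beta$.

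## 1 Introduction

This paper aims to determine how well a mean-field team can be controlled by watching the same few agents forever. We work in the infinite population model of Bayraktar, Bäuerle and Kara [1].

The agents have a compact state space $\mathbb X$ and a finite action space $\mathbb U$, both contained in Euclidean spaces. Agent $i$ evolves by
$$x^i_{t+1}=f(x^i_t,u^i_t,\mu_t,w^i_t,w^0_t).$$
Here $\mu_t\in\mathcal P(\mathbb X)$ is the distribution of the population, the $w^i_t$ are i.i.d. idiosyncratic noises, and the $w^0_t$ form an independent i.i.d. common noise. Let $\mathcal T^{w^0}(\cdot|x,u,\mu)$ be the law of the next state given the common noise. If every agent draws its action from $\gamma_t(\cdot|x)$, then
$$\mu_{t+1}=\mu_tP_t,\qquad P_t(x,\cdot)=\sum_u\gamma_t(u|x)\,\mathcal T^{w^0_t}(\cdot|x,u,\mu_t).\tag{1}$$
For a bounded measurable cost $c$, put
$$\bar c(\mu,\gamma)=\int\sum_u c(x,u,\mu)\gamma(u|x)\,\mu(dx),\qquad K_\beta=\sum_{t\ge0}\beta^tE\,\bar c(\mu_t,\gamma_t).$$
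The benchmark is the optimal cost $K^*_\beta(\mu_0)$ of a controller that observes $\mu_t$ exactly.

A *panel* consists of $n$ agents whose initial states are i.i.d. with law $\mu_0$. They follow the same dynamics and policies as everyone else. A *panel policy* selects $\gamma_t$ using their trajectories up to time $t$ and independent randomization. It knows the model but observes neither the population nor the common noise. Its per-stage regret is
$$R_\beta=(1-\beta)\bigl(K_\beta-K^*_\beta(\mu_0)\bigr).$$

### 1.1 Problem Motivation

In [1, Section 5.2], the state space is divided into $M$ bins of diameter at most $L_{\mathbb X}$, and the controller sees the histogram of $n$ sampled agents. The regret is bounded by a multiple of $L_{\mathbb X}+M_n$, where $M_n\le\sqrt{M/n}$ is the sampling error. The analysis draws a new sample from $\mu_t$ at every step. This requires every agent to be reachable, whereas it may be feasible to equip only $n$ agents with sensors.

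Without feedback, a panel remains an i.i.d. sample given the common noise. With feedback, the policy reacts to the panel's fluctuations, and it can sort them so that they accumulate. We ask what replaces $M_n$ in this situation, and whether a panel must wear out after polynomially many steps.

### 1.2 Literature Review and Contributions

Dynamic programming for mean-field Markov decision processes is developed in [2, 3]. Control through sub-populations is studied in [1, 4]. Inference from a cohort whose own data determine its treatment is considered in [5], for a fixed horizon and $n\to\infty$.

The closest quantitative results come from adaptive data analysis [6, 7], where one sample answers $T$ adaptively chosen queries. For unrestricted queries, the sample size must grow like $\sqrt T$ [8]. Bounds logarithmic in $T$ hold on a finite data universe $\mathcal Z$, with an unavoidable factor $\sqrt{\log|\mathcal Z|}$ [7, 9]. In our problem the datum of an agent is its whole noise sequence, so this factor is again at least of order $\sqrt T$. There are extensions to restricted analysts [10], correlated observations [11], growing data [12], and insertion–deletion streams [13]. To our knowledge, none gives a sample size polylogarithmic in $T$ for individuals moved by adaptively chosen Markov kernels.

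Several of our tools have earlier sources. We use Laplace noise [14], the dyadic intervals of private continual counting [15], conditioning on the transcript as in [16], and the fingerprinting identity [17]. Lemma 3 is related to the coin problem [18] and adapts the potential argument behind the weight lemma for regular branching programs [19].

**Contributions.**

- In Section 2, we find the worst-case regret of using the panel's empirical distribution directly in a finite model.
- In Section 3, we construct an estimator for finite state spaces whose error grows only polylogarithmically with time. It needs no mixing, continuity or knowledge of the dynamics.
- In Section 4, we show that the resulting regret $M/\sqrt n$ is optimal up to logarithms, for long horizons, large $M$, and $n\ge M^2$ polynomial in $M$.
- In Section 5, we recover the bound of [1] up to logarithms, under its hypotheses and a total variation condition that is automatic on finite spaces.

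## 2 Control with an Estimated Mean-field Term

Fix a measurable partition of $\mathbb X$ into $M$ bins of diameter at most $L_{\mathbb X}$. Identify the bins with a set $\hat{\mathbb X}$ of representatives, and write $\hat\mu$ for the vector of bin masses of $\mu$. When $\mathbb X$ is finite, the bins are singletons. We write $\|\cdot\|_1$ for the total variation norm, which is the $\ell_1$ norm on a finite set. The letter $C$ denotes absolute constants.

Let $\mu'$ be the successor of $\mu$ under $\gamma$ in (1), and define
$$Q(\mu,\gamma)=\bar c(\mu,\gamma)+\beta EK^*_\beta(\mu'),\qquad A(\mu,\gamma)=Q(\mu,\gamma)-K^*_\beta(\mu).$$
Since $w^0_t$ is independent of $(\mu_t,\gamma_t)$, telescoping gives
$$R_\beta=(1-\beta)\sum_{t\ge0}\beta^tE\,A(\mu_t,\gamma_t).\tag{2}$$

We use two assumptions. The first is that of [1].

**Assumption 1.** The functions $f$ and $c$ are Lipschitz with constants $K_f$ and $K_c$, uniformly in the noises, for the distance $\|x-x'\|+\|u-u'\|+W_1(\mu,\mu')$. Moreover, $2K_f\beta<1$.

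**Assumption 2.** The space $\mathbb X$ has at most $M$ points, $K^*_\beta$ is measurable, and there is a measurable family of agent-level policies $\gamma_\nu$ such that
$$A(\mu,\gamma_\nu)\le\Lambda\|\mu-\nu\|_1\qquad\text{for all }\mu,\nu\in\mathcal P(\mathbb X).$$

Put $K_L=2K_c/(1-2K_f\beta)$ and $\Delta=\operatorname{diam}\mathbb X+\operatorname{diam}\mathbb U$.

**Lemma 1.** *Under Assumption 1, $A(\mu,\gamma)\le K_L\Delta$ for all $\mu,\gamma$. There is also a measurable family $\gamma_\nu$, $\nu\in\mathcal P(\hat{\mathbb X})$, of policies constant on bins, such that*
$$A(\mu,\gamma_\nu)\le K_L\bigl(2L_{\mathbb X}+\Delta\|\hat\mu-\nu\|_1\bigr).$$

*Proof.* See Appendix A.1. ∎

On a finite space, Assumption 1 therefore implies Assumption 2 with $\Lambda=K_L\Delta$. By (2), fresh samples of size $n$ give
$$R_\beta\le K_L\bigl(2L_{\mathbb X}+\Delta\sqrt{M/n}\bigr)\quad\text{and}\quad R_\beta\le\Lambda\sqrt{M/n}\tag{3}$$
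under Assumptions 1 and 2, respectively.

It is convenient to separate estimation from control. An *estimator* observes the panel and announces at each time a vector $q_t\ge0$ on $\hat{\mathbb X}$ of mass at most one. A *feedback system* consists of an initial law $\mu_0$ and arbitrary measurable kernels
$$P_t=P_t(\omega,q_0,\dots,q_t),$$
where $\omega$ is exogenous randomness. The population follows $\mu_{t+1}=\mu_tP_t$. Given $\omega$ and the past, the panel members move independently according to $P_t$.

Let $\bar q$ be the probability vector obtained from $q$ by placing its missing mass in the first bin. Since $\bar q\ge q$,
$$\|\hat\mu-\bar q\|_1\le2\|(\hat\mu-q)_+\|_1.\tag{4}$$
The choice $\gamma_t=\gamma_{\bar q_t}$ turns (1) into a feedback system in which $\omega$ is the common noise.

### 2.1 Direct Use of the Empirical Distribution

Let $\mu^n_t$ be the empirical distribution of the panel.

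**Theorem 1.**

*i.) In every feedback system on $M$ states,*
$$E\|\mu^n_t-\mu_t\|_1\le\sqrt{2(M-1)(t+1)/n}.$$
*Under Assumption 2, the policy $\gamma_t=\gamma_{\mu^n_t}$ has $R_\beta\le\Lambda\sqrt{2M/(n(1-\beta))}$.*

*ii.) Let $n\ge M\ge5$ and $1/2\le\beta<1$. There is a model with at most $M$ states and six actions that satisfies Assumption 1 with $K_f=1/4$ and $K_c,\Delta\le C$. For a suitable $\mu_0$ and a suitable optimal feedback $\nu\mapsto\gamma_\nu$, the policy $\gamma_t=\gamma_{\mu^n_t}$ has*
$$R_\beta\ge C^{-1}\min\Bigl\{1,\sqrt{M/(n(1-\beta))}\Bigr\}.$$
*This feedback is also optimal for the finite sampling model of [1].*

*Proof.* Condition on $\omega$ and the past. The mean of $\mu^n_{t+1}$ is $\nu=\mu^n_tP_t$, and its coordinate $y$ has variance at most $\nu(y)(1-\nu(y))/n$. Relative entropy is bounded by the $\chi^2$ divergence and decreases under a Markov kernel. Hence, conditionally,
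$$E\,\mathrm{KL}(\mu^n_{t+1}\|\mu_{t+1})=E\,\mathrm{KL}(\mu^n_{t+1}\|\nu)+\mathrm{KL}(\nu\|\mu_{t+1})\le\frac{M-1}{n}+\mathrm{KL}(\mu^n_t\|\mu_t).$$
The expected initial entropy is also at most $(M-1)/n$. Pinsker's inequality, Jensen's inequality and (2) give part i.). Part ii.) is proved in Appendix A.2. ∎

Thus the empirical distribution can become useless after about $n/M$ steps.

## 3 Estimator Construction via Dyadic Quota Sampling

Fix a horizon $T$ and parameters $\tau\ge0$ and $b>0$. Put
$$J=\lceil\log_2T\rceil+1,\qquad m=\lfloor n/(4J)\rfloor,$$
and assume $n\ge4J$, so that $m\ge n/(8J)$. For $1\le t<T$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $s(t)=t-2^{j(t)}$. Set $j(0)=J-1$.

The intervals $(s(t),t]$ with a given value of $j(t)$ are disjoint. The sequence $t,s(t),s(s(t)),\dots,0$ has at most $J$ terms.

The estimator is constructed as follows.

- Form disjoint groups $0,\dots,J-1$, each with $4m$ panel members.
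- At time $0$, select the first $m$ members of group $J-1$.
- At time $t\ge1$, set the quotas $k_t(x)=\lfloor mq_{s(t)}(x)\rfloor$. For each bin $x$, select the first $k_t(x)$ members of group $j(t)$ who were in $x$ at time $s(t)$. If there are too few, select all of them and call this a *shortage*.
- Let $H_t$ count the selected members in each bin at time $t$. Put $Z_t=H_t+\xi_t$, where the noise coordinates are independent integers with $\Pr(\xi_t(y)=k)\propto e^{-|k|/b}$.
- Announce $q_t=(Z_t/m-2\tau)_+$, divided by its mass if that exceeds one.

A group influences no decision during an interval that it measures. The quotas also hide how many of its members occupy each state. The remaining danger is that feedback gradually drives a group out of a well populated state. The next two lemmas rule this out.

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent. Let $L$ be a bounded positive function of them that changes by a factor of at most $\rho_i$ when its $i$th argument is changed. For bounded $\psi_i\ge0$,*
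$$E\Bigl[L\prod_i\psi_i(Y_i)\Bigr]\le E[L]\prod_i\ \sup_{1\le\ell\le\rho_i}\frac{E[\ell(Y_i)\psi_i(Y_i)]}{E[\ell(Y_i)]},$$
*where the suprema are over measurable functions $\ell$.*

*Proof.* See Appendix A.3. ∎

**Lemma 3.** *Let $S_0,\dots,S_{R-1}$ be stochastic matrices on a finite set, let $\pi_0$ be a probability vector, and put $\pi_{r+1}=\pi_rS_r$. Fix a state $y$. Define $h_R=\mathbf 1_{\{y\}}$ and*
$$h_r(x)=\min_{1\le\ell\le1+\pi_r(x)/3}\frac{S_r(\ell h_{r+1})(x)}{S_r\ell(x)}.$$
*Then $\pi_0h_0\ge\pi_R(y)/2$.*

In words, tilting each transition in proportion to the mass of its starting state can remove at most half of the final mass at $y$, however long the chain runs.

*Proof.* For independent $Y,Y'\sim S_r(x,\cdot)$, put
$$G_r(x)=E|h_{r+1}(Y)-h_{r+1}(Y')|,\qquad \delta_r(x)=S_rh_{r+1}(x)-h_r(x)\ge0.$$
For a minimizing $\ell$,
$$\delta_r(x)=-\frac{E[(\ell(Y)-\ell(Y'))(h_{r+1}(Y)-h_{r+1}(Y'))]}{2E\ell(Y)}\le\frac{\pi_r(x)G_r(x)}6.$$
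Consider the potential
$$\Phi_r=\sum_{x,x'}\pi_r(x)\pi_r(x')|h_r(x)-h_r(x')|.$$
To bound $\Phi_{r+1}$, condition two independent copies of the chain on their states $x,x'$ at time $r$. If $x=x'$, the contribution is $G_r(x)$. Otherwise, Jensen's inequality bounds it below by $|h_r(x)-h_r(x')|-\delta_r(x)-\delta_r(x')$. Thus
$$\Phi_{r+1}\ge\Phi_r-2\pi_r\delta_r+\sum_x\pi_r(x)^2G_r(x)\ge\Phi_r+4\pi_r\delta_r.$$
Since $\pi_r\delta_r=\pi_{r+1}h_{r+1}-\pi_rh_r$, summing gives
$$4\bigl(\pi_R(y)-\pi_0h_0\bigr)\le\Phi_R\le2\pi_R(y).\qquad∎$$

We can now prove the main upper bound.

**Theorem 2.**

*i.) Let $0<\alpha<1$, $\tau=4\sqrt{\log(5MT/\alpha)/m}$ and $b=8/\tau$. In every feedback system on $M$ states, with probability at least $1-\alpha$,*
$$\max_{t<T}\|q_t-\mu_t\|_1\le46\,M\sqrt{\frac{J^3\log(5MT/\alpha)}{n}}.$$

*ii.) Under Assumption 2, for every $n\ge2$ there is a panel policy such that, for every $\mu_0$,*
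$$R_\beta\le C\Lambda\frac{M}{\sqrt n}\log^2\frac n{1-\beta}.$$

*Proof.* For part i.), it suffices to prove the bound $4JM\tau$. We may assume $\tau\le1$, and we condition on $\omega$.

Consider an auxiliary process in which every shortage is filled with artificial agents. They start from the required state at time $s(t)$, move independently with the true kernels, and are discarded after time $t$. Couple the auxiliary and actual processes so that they agree if no shortage occurs. We show that, with probability at least $1-\alpha$, the auxiliary process is accurate and has no shortage.

*Step 1: conditioning on the transcript.* A value $z$ of $Z=(Z_0,\dots,Z_{T-1})$ determines all the kernels and quotas. Let $E_z$ denote expectation when these are held fixed and all agents move independently. Write $g$ for the mass function of $\xi_t$, and $P_{s,t}=P_s\cdots P_{t-1}$. By the chain rule, for any nonnegative function $F$ of the trajectories,
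$$E\bigl[F\mathbf 1_{\{Z=z\}}\bigr]=E_z\Bigl[F\prod_{t<T}g(z_t-H_t)\Bigr].\tag{5}$$

Under $E_z$, the groups, each with its artificial agents, are independent. Given the history of group $j(t)$ up to $s(t)$, the vector $H_t$ counts independent draws, exactly $k_t(x)$ of which have law $P_{s(t),t}(x,\cdot)$. This conditional law does not depend on that history.

Put $p_t=E_zg(z_t-H_t)$ and $L_t=g(z_t-H_t)/p_t$. Each $L_t$ has conditional mean one, and the intervals of each group are disjoint. Hence (5) gives $\Pr(Z=z)=\prod_tp_t$. The factor $p_t$ depends only on $z_0,\dots,z_t$ and is a mass function in $z_t$. It is therefore the conditional law of $Z_t$ given the earlier transcript.

The same argument shows the following. If $F$ depends only on group $j$ up to a time $s$ divisible by $2^j$, then
$$E[F\mid Z=z]=E_z\Bigl[F\prod_{t\le s,\ j(t)=j}L_t\Bigr].\tag{6}$$

*Step 2: accuracy.* Put $\nu_0=\mu_0$ and $\nu_t=(k_t/m)P_{s(t),t}$. Call $z$ *good* if $\|z_t/m-\nu_t\|_\infty\le\tau$ for every $t<T$.

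At most $m$ agents are selected at each time, and $\Pr(|\xi_t(y)|>a)\le2e^{-a/b}$. Step 1 and Hoeffding's inequality give
$$\Pr(Z\text{ is not good})\le MT\bigl(2e^{-m\tau^2/2}+2e^{-m\tau^2/16}\bigr)\le4\alpha/5.$$

On a good transcript, induction gives
$$q_t\le(\mu_t-\tau)_+.\tag{7}$$
Indeed, $q_{s(t)}\le\mu_{s(t)}$ implies $\nu_t\le\mu_t$, and hence $z_t/m-2\tau\le\mu_t-\tau$. In particular, no normalization takes place, so $q_t\ge\nu_t-3\tau$. As $1/m\le\tau$,
$$\|q_0\|_1\ge1-3M\tau,\qquad\|q_t\|_1\ge\|q_{s(t)}\|_1-4M\tau.$$
Together with (7), this gives $\|\mu_t-q_t\|_1=1-\|q_t\|_1\le4JM\tau$.

*Step 3: absence of shortages.* Fix a good $z$, a time $t\ge1$, and a state $y$ with $k_t(y)\ge1$. Write $j=j(t)$ and $s=s(t)=R2^j$. Apply Lemma 3 with
$$S_r=P_{r2^j,(r+1)2^j},\qquad\pi_r=\mu_{r2^j}.$$

Each factor in (6) belongs to one of these $R$ intervals. Consider the factor of interval $r$, given the history at its start. It does not depend on the endpoints of unselected members. By (7), a selected member starts from a state $x$ with $\pi_r(x)>\tau$. Changing its endpoint changes the factor by a ratio of at most
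$$e^{2/b}=e^{\tau/4}\le1+\tau/3\le1+\pi_r(x)/3.$$
These properties survive integration over the artificial agents.

Now put
$$F_r=\prod_{i\in\text{group }j}\bigl(1-\tfrac12h_r(x^i_{r2^j})\bigr).$$
Let $L$ be the factor of interval $r$, with $L=1$ if it has none. Lemma 2 shows that the conditional $E_z$-expectation of $LF_{r+1}$, given the history at time $r2^j$, is at most $F_r$.

Let $N$ count the members of group $j$ at $y$ at time $s$, so that $F_R=2^{-N}$. Iterating, and using (6) and Lemma 3,
$$E[2^{-N}\mid Z=z]\le(1-\pi_0h_0/2)^{4m}\le e^{-m\mu_s(y)}.$$
Markov's inequality and $1-\log2>1/4$ give
$$\Pr\bigl(N\le m\mu_s(y)\mid Z=z\bigr)\le e^{-m\mu_s(y)/4}.\tag{8}$$
By (7), $k_t(y)\le m\mu_s(y)$ and $\mu_s(y)>\tau$. The conditional probability of any shortage is therefore at most $MTe^{-m\tau/4}\le\alpha/5$. This proves part i.).

For part ii.), take $T=\lceil(\log n)/(1-\beta)\rceil$ and $\alpha=1/n$. Use $\gamma_{\bar q_t}$ before time $T$ and any $\gamma_\nu$ afterwards. Every $\gamma_\nu$ satisfies $A\le2\Lambda$, which already proves the claim if $M>n$ or $n<4J$. Otherwise combine part i.), (2), (4) and $\beta^T\le1/n$. ∎

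## 4 A Lower Bound for All Panel Policies

Apart from logarithms, Theorem 2 loses a factor $\sqrt M$ relative to (3). This loss is necessary.

**Theorem 3.** *For every integer $\kappa\ge2$ there are constants $c_\kappa,C_\kappa>0$ with the following property. Let $M\ge(70\kappa)^2$ and $M^2\le n\le M^\kappa$. There is a model with at most $M$ states, two actions and a known initial distribution, which satisfies Assumption 2 with $\Lambda=1$ for every $\beta$. In this model, every panel policy has*
$$R_\beta\ge c_\kappa\frac M{\sqrt n}\qquad\text{whenever}\qquad\frac1{1-\beta}\ge C_\kappa\frac{n^{3/2}}M.$$

*Proof.* We build an operation that splits a part of the population exactly in half, but splits the panel unevenly whenever the team performs well. Nested random walks then add up these imbalances. Their total cannot exceed $n$.

Put
$$d_0=\lfloor M/12\rfloor,\qquad d_1=\dots=d_\kappa=\bigl\lceil16(\sqrt n/d_0)^{1/\kappa}\bigr\rceil,\qquad D=\prod_{l=0}^\kappa d_l,\qquad p=\frac1{3D}.$$
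Then $16^\kappa\sqrt n\le D\le17^\kappa\sqrt n$ and $16\le d_1\le17\sqrt M$.

*Step 1: states and costs.* There are three permanent kinds of agents, each of total mass $1/3$.

- *Workers* have two terminal states and test states $(i,0),(i,1)$ for $i\in\mathbb Z_{d_0}$. For each level $l=0,\dots,\kappa$, they also have two layers of sites, each a copy of the cycle $\mathbb Z_{d_l}$. They start in a terminal state.
- *Reporters* have a permanent index $i\in\mathbb Z_{d_0}$, and each index has mass $1/(3d_0)$. Their state records the index and their last action $u\in\{0,1\}$. Let $I_i$ be the pair of states with index $i$.
- *Clock agents* have two states. The workers follow a schedule of period $T_*$. At phase $h$, each clock agent moves to its first state with probability $((h+1)\bmod T_*)/T_*$, and to its second state otherwise. They start in the second state.

The phase can be read from $\mu_t$, so the model is time homogeneous. Transitions at unreachable measures are defined arbitrarily. There are $6d_0+2\kappa d_1+4\le M$ states.

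Only reporters incur costs. With $\sigma_i(\mu)=\mu(i,1)-p/2$, a reporter of index $i$ pays
$$\min\{3d_0,1/\mu(I_i)\}\,\bigl(\sigma_i(\mu)_+-u\,\sigma_i(\mu)\bigr)\ge0.$$
Let $\gamma_\nu$ prescribe $u=\mathbf 1\{\sigma_i(\nu)>0\}$. This action costs nothing at $\mu=\nu$, so $K^*_\beta=0$. If it has positive cost at $\mu$, then $|\sigma_i(\mu)|\le|\mu(i,1)-\nu(i,1)|$. Hence Assumption 2 holds with $\Lambda=1$.

*Step 2: elementary splits.* A *split* sends a set of workers to two destinations, labelled $+$ and $-$. Its *excess* is the expected number of panel members sent to $+$, minus the expected number sent to $-$.

An elementary split acts on a level-$0$ site $i$ of mass $p$ and takes three steps.

1. The common noise supplies a new independent $\theta$, uniform on $[0,1]$. Each worker at the site moves to $(i,\varepsilon)$, with $\varepsilon\sim\mathrm{Bernoulli}(\theta)$.
2. These workers wait while the reporters act. Let $a$ be the fraction of reporters of index $i$ who choose $1$.
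3. A worker at $(i,\varepsilon)$ moves to destination $\pm$ with probability $\frac12(1\pm a(\varepsilon-\theta))$. Both $a$ and $\theta$ can be read from the current mean-field term.

Whatever $a$ is, exactly half of the population mass reaches each destination.

Condition on the history before the split, the randomness outside this split, and the controller's randomization. Then $a$ is a function of the bits $\varepsilon_1,\dots,\varepsilon_k$ of the $k\ge0$ panel members at the site. For the polynomial $G(\theta)=E[a\mid\theta]$, differentiation gives
$$E\Bigl[a\sum_h(\varepsilon_h-\theta)\Bigm|\theta\Bigr]=\theta(1-\theta)G'(\theta).$$
Integration by parts shows that the excess is $E[(2\theta-1)a]$.

For an elementary split $e$, let $B_e\ge0$ be the expected total cost paid by its reporters in the second step. Since $\sigma_i=p(\theta-1/2)$, we have $B_e=\frac p2\bigl(\frac14-E[(2\theta-1)a]\bigr)$. The excess is therefore
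$$\mathcal E_e=\frac14-\frac{2B_e}p.\tag{9}$$

*Step 3: nested splits.* Fix a level $l$, and write $d=d_l$ and $\chi(i)=\cos(2\pi i/d)$. Label the two neighbours of $i\in\mathbb Z_d$ as $i^+$ and $i^-$, so that $\chi(i^+)\ge\chi(i^-)$. A level-$l$ split proceeds as follows. Workers not involved stay where they are.

1. Send the incoming workers uniformly at random to the first layer of level $l$.
2. Perform $d^2$ rounds. In each round, split every site $i$ of the occupied layer between the sites $i^+$ and $i^-$ of the other layer. For $l=0$, use $d_0$ simultaneous elementary splits. For $l\ge1$, use level-$(l-1)$ splits, one site after another.
3. Send a worker at site $i$ to destination $\pm$ with probability $(1\pm\chi(i))/2$.

By induction, the incoming mass is uniform on the occupied layer after every round, and the whole operation divides it exactly in half.

One period consists of a level-$\kappa$ split of all workers between the two terminal states. Each elementary split then acts on mass $p$, as required. The durations satisfy $T_0=3d_0^2+2$ and $T_l=d_l^3T_{l-1}+2$. Thus
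$$T_*=T_\kappa\le4D^3/d_0\le C'_\kappa n^{3/2}/M.\tag{10}$$

*Step 4: accumulation of the excess.* Put $\lambda=\cos(2\pi/d)$ and $\zeta_i=\sin(2\pi/d)\,|\sin(2\pi i/d)|$. Then $\chi(i^\pm)=\lambda\chi(i)\pm\zeta_i$.

Let $V_r$ be the expected sum of $\chi$ over the panel members involved, after $r$ rounds. If $\mathcal E_{r,i}$ is the excess of the split of site $i$ in round $r$, then
$$V_0=0,\qquad V_r=\lambda V_{r-1}+\sum_i\zeta_i\mathcal E_{r,i}.$$
The excess of the level-$l$ split is consequently
$$V_{d^2}=\sum_{r,i}\lambda^{d^2-r}\zeta_i\,\mathcal E_{r,i}.$$
Each coefficient lies in $[0,2\pi/d]$. We have $\sum_i|\sin(2\pi i/d)|\ge d/2$, $\cot(\pi/d)\ge d/4$ and $1-\lambda\ge8/d^2$. The coefficients therefore sum to at least
$$\frac d2\cot(\pi/d)\,(1-\lambda^{d^2})\ge\frac{d^2}{16}.$$

Expanding through all levels, the excess of a period is $\sum_ev_e\mathcal E_e$, summed over its elementary splits. The weights are deterministic and satisfy
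$$0\le v_e\le\frac{(2\pi)^{\kappa+1}}D,\qquad\sum_ev_e\ge\frac{D^2}{16^{\kappa+1}}\ge16n.$$
This excess is at most $n$. By (9),
$$n\ge4n-\frac2p\sum_ev_eB_e\ge4n-6(2\pi)^{\kappa+1}\sum_eB_e.$$
Hence the expected undiscounted cost of every period is at least $B=n/(2(2\pi)^{\kappa+1})$.

If $(1-\beta)T_*\le1/2$, then $1-\beta^{T_*}\le(1-\beta)T_*\le1/2$, and
$$R_\beta\ge\frac{(1-\beta)\beta^{T_*}}{1-\beta^{T_*}}\,B\ge\frac B{2T_*}.$$
The theorem follows from (10). ∎

## 5 Near Optimality for Lipschitz Models

Under Assumption 1, a team facing a long horizon can renew its panel without replacing anyone. It suffices for all agents to take the same action for a short time. Between these interruptions, we need only a short horizon estimate, which also holds on continuous spaces.

**Lemma 4.** *Consider a feedback system on $\mathbb X$ with $\|P_t(x,\cdot)-P_t(x',\cdot)\|_1\le\eta$ whenever $x$ and $x'$ share a bin. The estimator of Section 3, with $\tau=0$ and $b=6T$, satisfies*
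$$E\|(\hat\mu_t-q_t)_+\|_1\le J\Bigl(\eta+\sqrt{\frac Mm}+\frac{15MT}m\Bigr),\qquad t<T.$$

*Proof.* See Appendix A.4. ∎

**Theorem 4.** *Let Assumption 1 hold. Suppose also that, for all arguments,*
$$\|\mathcal T^{w^0}(\cdot|x,u,\mu)-\mathcal T^{w^0}(\cdot|x',u,\mu)\|_1\le K_{\mathcal T}\|x-x'\|.\tag{11}$$
*For every $n\ge2$ there is a panel policy, using only the bins visited by the panel, such that for every $\mu_0$,*
$$R_\beta\le CK_L\Bigl[(1+\Delta K_{\mathcal T}\log n)L_{\mathbb X}+\Delta\bigl(\log^2n+\log(1+\Delta K_{\mathcal T})\bigr)\sqrt{M/n}\Bigr].$$

On a finite space, $L_{\mathbb X}=0$, and (11) always holds with $K_{\mathcal T}=2/\min_{x\ne x'}\|x-x'\|$.

*Proof.* Put $T=\lceil\sqrt{n/M}\rceil$. By Lemma 1, every policy has $R_\beta\le K_L\Delta$. We may therefore assume $M\le n$ and $n\ge4J$.

The policy runs in cycles. For $T$ steps it uses $\gamma_{\bar q_t}$, with the estimator of Lemma 4 started afresh. For the next $k$ steps, every agent uses one fixed action. The policies are constant on bins, so Lemma 4 applies with $\eta=K_{\mathcal T}L_{\mathbb X}$. Its bound is at most
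$$C\bigl(K_{\mathcal T}L_{\mathbb X}\log n+\sqrt{M/n}\,\log^2n\bigr).\tag{12}$$

Suppose first that $\beta\ge3/4$, so that $K_f<2/3$. Condition on the common noise and on the history at the start of an interruption. This determines the population flow during the interruption.

Two agents driven by the same idiosyncratic noise are within $(2/3)^{k-1}\Delta$ of each other after $k-1$ steps. By (11), their laws after $k$ steps differ by at most $K_{\mathcal T}(2/3)^{k-1}\Delta$. Choose $k\le C(\log n+\log(1+\Delta K_{\mathcal T}))$ so that this is at most $n^{-2}$.

Averaging the second agent's starting point over the population shows that each member's law is within $n^{-2}$ of the population law. The members move independently, so the panel is within $1/n$ in total variation of an i.i.d. sample. Thus (12) holds in every cycle, with an additional term $1/n$.

Each interruption comes at the end of its cycle. The interruptions therefore have total weight at most $k/(T+k)$ under the weights $(1-\beta)\beta^t$. Now (2), (4) and Lemma 1 give the result.

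If $\beta<3/4$, apply (12) only to the first $T$ steps. All later steps have total weight at most $(3/4)^T\le2/T$. ∎

### 5.1 Comparison of Fresh Samples and Permanent Panels

- Under Assumption 2 with $\Lambda=1$, fresh samples of size $M/\epsilon^2$ give regret at most $\epsilon$. Direct use of a panel can require order $M/((1-\beta)\epsilon^2)$ members.
- Quota sampling needs $M^2/\epsilon^2$ members, up to logarithms. Theorem 3 shows that this order is necessary in its stated range. We have not determined the best logarithmic factors or the rate at intermediate horizons.
- Under Assumption 1 and (11), occasional interruptions remove the extra factor $M$ from the panel size. Our proof for continuous spaces uses (11), and we make no claim there without it.

## Appendix A Proofs of Technical Results

### A.1 Proof of Lemma 1

Under Assumption 1, the Bellman equation $K^*_\beta(\mu)=\inf_\gamma Q(\mu,\gamma)$ holds [2, 3], and $K^*_\beta$ is $K_L$-Lipschitz for $W_1$ [1, Section 5.1].

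Coupling two policies at the same state and with the same noise gives
$$|Q(\mu,\gamma)-Q(\mu,\gamma')|\le(K_c+\beta K_LK_f)\operatorname{diam}\mathbb U\le K_L\Delta.$$
This proves the first claim.

Now let $\gamma$ be constant on bins. Couple the state–action pairs under $\mu$ and $\nu$ so that their bins and actions agree with probability $1-\frac12\|\hat\mu-\nu\|_1$. Their expected distance is at most
$$\rho=L_{\mathbb X}+\tfrac\Delta2\|\hat\mu-\nu\|_1,$$
and also $W_1(\mu,\nu)\le\rho$. Hence
$$|Q(\mu,\gamma)-Q(\nu,\gamma)|\le(2K_c+2\beta K_LK_f)\rho=K_L\rho.$$
The function $Q$ is continuous on the compact set $\mathcal P(\hat{\mathbb X})\times\mathcal P(\mathbb U)^M$, so it has a measurable minimizer $\gamma_\nu$. Since $Q(\nu,\gamma_\nu)=K^*_\beta(\nu)$, we obtain $A(\mu,\gamma_\nu)\le2K_L\rho$. ∎

### A.2 Proof of Theorem 1 ii.)

Put
$$k=\lfloor(M-3)/2\rfloor,\qquad T=\min\{\lceil(1-\beta)^{-1}\rceil,\lfloor n/k\rfloor\},\qquad\epsilon=\sqrt{kT/n}.$$
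Then $k\ge M/6$, $T\ge2$ and $\epsilon\le1$. It suffices to prove $R_\beta\ge\epsilon/C$. Fix an irrational $a\in[\epsilon/20,\epsilon/10]$.

The states are $o,+,-$ and $y_i,y_i'$ for $1\le i\le k$, at mutual distance $1$. All agents start at $o$. The actions are the pairs $(v,r)\in\{o,+,-\}\times\{0,1\}$, at mutual distance $4$.

An action with $v=\pm$ sends the agent to $\pm$. An action with $v=o$ sends it to $o$ with probability $1-1/T$, and otherwise to a uniform choice among the $2k$ states $y_i,y_i'$. The next state depends only on the action and the noise, so we may take $K_f=1/4$.

The cost is the sum of two terms.

- The first term is $\mathbf 1\{v\ne x\}$ at $x\in\{o,+,-\}$. Put $\delta_i=\mu(y_i)-\mu(y_i')-1/(2n)$. At $y_i$, the choices $v=+,-,o$ cost $(-\delta_i)_+$, $(\delta_i)_+$ and $1$. At $y_i'$, the first two of these costs are exchanged.
- Put $\delta=\mu(+)-\mu(-)-a$. The second term is $(-\delta)_+$ for $r=1$ and $\delta_+$ for $r=0$.

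Thus $K_c,\Delta\le C$. Every pair $(x,\mu)$ has a zero-cost action, which is unique when $\mu$ is an empirical measure of size $n$. Let $\gamma_\mu$ select such an action. This feedback is optimal, with value zero, for any dynamics with these stage costs. In particular, it is optimal for the sampling model of [1].

Apply it with $\mu^n_t$. Of each pair $y_i,y_i'$, one state is sent to $+$ and the other to $-$. Their population masses are equal, so $\mu_t(+)=\mu_t(-)$ at all times.

In the panel, the more populated state of each pair is sent to $+$. Writing $Y_{t,i}=n(\mu^n_t(y_i)-\mu^n_t(y_i'))$, we have for every $s>T$
$$\mu^n_s(+)-\mu^n_s(-)\ge W:=\frac1n\sum_{t=1}^T\sum_{i=1}^k|Y_{t,i}|.$$

Departures from $o$ are unaffected by feedback. Hence $Y_{t,i}$ is a sum of $n$ independent symmetric variables with values in $\{-1,0,1\}$. For $1\le t\le T$, its variance is
$$\sigma_t^2=(1-1/T)^{t-1}\epsilon^{-2}\in[e^{-1}\epsilon^{-2},\epsilon^{-2}].$$
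Its fourth moment is at most $\sigma_t^2+3\sigma_t^4\le6\sigma_t^4$. Hölder's inequality gives $E|Y_{t,i}|\ge\sigma_t/\sqrt6\ge1/(5\epsilon)$.

It follows that $EW\ge\epsilon/5$, while $EW^2\le\epsilon^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\Pr(W>a)\ge1/100$. On that event, every agent chooses $r=1$ and pays at least $a$ at all times after $T$. Finally $\beta^{T+1}\ge\beta^{2+1/(1-\beta)}\ge1/16$, so $R_\beta\ge a/1600$. ∎

### A.3 Proof of Lemma 2

Fix $Y_2,\dots,Y_N$. As a function of its first argument, $L$ divided by its infimum takes values in $[1,\rho_1]$. Hence $E_{Y_1}[L\psi_1]$ is at most $E_{Y_1}[L]$ times the first supremum in the statement. The function $E_{Y_1}[L]$ satisfies the same ratio bounds in the remaining arguments. Induction completes the proof. ∎

### A.4 Proof of Lemma 4

Condition on $\omega$. We use the actual process, without artificial agents. Identity (5) remains valid.

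Changing one member's trajectory changes each $H_t$ by at most $4$ in $\ell_1$. Indeed, at most one selected member leaves and one enters in each of the two affected starting bins. The product in (5) therefore changes by a factor of at most $e^{4T/b}<2$.

Apply Lemma 2 to the trajectories. A tilt with values in $[1,2]$ leaves each event at least half of its probability. If $N_s(x)$ counts the members of a given group in bin $x$ at time $s$, we get
$$E[2^{-N_s(x)}\mid Z]\le(1-\hat\mu_s(x)/4)^{4m}.$$
Arguing as for (8),
$$E\bigl(\hat\mu_s(x)-N_s(x)/m\bigr)_+\le\sup_{v\ge0}ve^{-mv/4}\le2/m.\tag{13}$$

Write $e_t=E\|(\hat\mu_t-q_t)_+\|_1$. Fix $t\ge1$, put $s=s(t)$, and consider group $j(t)$. The starting bins of the selected members have normalized histogram $\nu=\min\{k_t,N_s\}/m$. By (13) and rounding,
$$E\|(\hat\mu_s-\nu)_+\|_1\le e_s+3M/m.$$

Generate all transitions from independent uniform variables. Condition on $\xi_0,\dots,\xi_{t-1}$, on all variables of the other groups, and on those determining group $j(t)$ up to time $s$. This group is not consulted strictly between $s$ and $t$. The conditioning therefore fixes $P_{s,t}$, and the selected members move independently according to it.

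Let $\bar P(x,\cdot)$ be the law of the final bin under $P_{s,t}$, starting from $\mu_s$ conditioned on bin $x$. If that bin has zero mass, start from its representative. Then $\hat\mu_t=\hat\mu_s\bar P$, so
$$\|(\hat\mu_t-\nu\bar P)_+\|_1\le\|(\hat\mu_s-\nu)_+\|_1.$$
The conditional mean of $H_t/m$ is within $\eta$ of $\nu\bar P$. By the Cauchy–Schwarz inequality, its expected $\ell_1$ deviation from that mean is at most $\sqrt{M/m}$.

Taking positive parts and normalizing gives $\|q_t-H_t/m\|_1\le2\|\xi_t\|_1/m$. Also $E|\xi_t(y)|=1/\sinh(1/b)\le b$. Combining these bounds,
$$e_t\le e_s+\eta+\sqrt{M/m}+(3+12T)M/m.$$
Similarly, $e_0\le\sqrt{M/m}+12MT/m$. Summing along $t,s(t),\dots,0$ proves the lemma. ∎
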